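# The Price of Learning the Optimal Policy in Information-Directed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-directed sampling (IDS) was introduced with the optimal decision as its learning target. Its analysis for Markov decision processes (MDPs) by Hao and Lattimore (2022) uses much larger targets and assumes a prior that is independent over layers. We ask what that assumption gives when the target is the optimal policy. The answer lies strictly between polynomial and exponential. With $S$ states, $A$ actions and horizon $H$, the worst-case number of episodes that IDS needs to reach a small average regret $\varepsilon$ is

$$\exp\Theta\Big((H\log A)^{2/3}(\log S)^{1/3}+\sqrt{H\log A\,\log(1/\varepsilon)}\Big),$$

provided $(AH)^C\le S\le \varepsilon A^{cH}$ for universal constants $c,C$. The lower bound uses a prior under which every policy has substantial regret, yet no episode carries appreciable information about the optimal policy. As a by-product, we show that small value distortion and a small covering number do not suffice for `surrogate-IDS` to have a polynomial regret bound.

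## 1 Introduction

IDS minimizes the ratio of squared regret to the information gained about a *learning target*. In the original formulation of Russo and Van Roy (2014), the target is the optimal action. Its counterpart in reinforcement learning is the optimal policy $\pi^*$. This target is economical: its entropy is at most $SH\log A$, and knowing it removes all regret. We call the resulting algorithm `policy-IDS`.

Hao and Lattimore (2022) instead target the whole environment or a surrogate for it. For the whole environment they prove a Bayesian regret bound of $\tilde O(\sqrt{S^3A^2H^4L})$ over $L$ episodes. Their argument uses independence of the prior over layers, which lets the posterior mean MDP describe both value and information. It is natural to ask whether this independence also makes $\pi^*$ a good target.

In this work, we answer the question up to constants in the exponent. At a small constant accuracy, the learning time of `policy-IDS` is $\exp\Theta((H\log A)^{2/3}(\log S)^{1/3})$. With two actions and polynomially many states, this is $\exp\tilde\Theta(H^{2/3})$. Independence therefore helps, since correlated priors can force $A^{\Omega(H)}$ episodes, but it does not give a polynomial bound.

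Both bounds come from dividing the horizon into $J$ blocks. Guessing the optimal actions in one block costs $A^{H/J}$. A regret of size $S^{-J}$ can be amplified to a constant over $J$ blocks. A regret that small can also be passed through $J$ corridors, each of which the learner crosses with probability about $S^{-J}$. Balancing $A^{H/J}$ against $S^{J^2}$ gives the exponent $2/3$.

**Related work.** The information-ratio method is due to Russo and Van Roy (2014, 2016). Lu et al. (2021) discuss general learning targets and analyze the optimal-policy target in a particular environment. A remark commented out of the arXiv source of Hao and Lattimore (2022) mentions this target and doubts that a hindsight variant has a bounded information ratio, but gives no result.

Moradipari et al. (2023) repair the surrogate construction of Hao and Lattimore and restrict it to *layered* partitions, within whose cells the layers remain independent. Goo and Hong (2026) prove that Thompson sampling has minimax leading-order regret under arbitrary priors. They also show that maximizing the information ratio and the entropy separately can lose a polynomial factor. Our lower bound is superpolynomial and concerns the regret that IDS actually incurs.

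The closest negative results are for adversarial MDPs and mixtures of MDPs (Liu et al., 2022; Foster et al., 2022). The latter paper relates their exponential hardness to a parameterized information ratio. Those constructions hide progress through a combination lock by correlating the layers. We borrow the hidden lock, but our upper bound shows that its exponential hardness at constant accuracy cannot survive independence. Trading exhaustive search inside blocks against error growth between blocks appears in an algorithm for linear value functions in Kane et al. (2023), who credit it to Ruosong Wang. We know of no earlier subexponential upper bound or superpolynomial lower bound for `policy-IDS` over the class of layer-independent priors.

## 2 Preliminary

**Finite-horizon MDPs.** We use the setting of Hao and Lattimore (2022), with $S,A,H\ge2$. The initial state $s_1$ and the rewards $r_h(s,a)\in[0,1]$ are known. The kernels $P_1,\dots,P_H$ are drawn once from a known prior. It is a *product prior* if these kernels are independent. Rows of the same kernel may be dependent. The likelihood factorizes over layers, so every posterior of a product prior is again a product.

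**Value function.** Policies may be randomized and history dependent. We write $V_h^\pi$ and $V_h^*$ for values in the true environment. The deterministic policy $\pi^*$ selects an optimal action at every layer and state, with ties broken by the smallest index. The *mean MDP* has kernels $\mathbb E[P_h]$. Under a product prior, the marginal law of an episode equals its law in the mean MDP.

**Bayesian regret.** Let $\mathcal H_\ell$ be the trajectory of episode $\ell$, and let the subscript $\ell$ on expectations and mutual information denote conditioning on earlier episodes. Define

$$\Delta_\ell(\pi)=\mathbb E_\ell[V_1^*(s_1)-V_1^\pi(s_1)],\qquad I_\ell(\pi)=\mathbb I^\pi_\ell(\pi^*;\mathcal H_\ell).$$

We drop the subscript when $\ell=1$. Both quantities are linear under mixing of policies. For $I_\ell$, this holds because the policy's action probabilities cancel from the likelihood ratio. The Bayesian regret is $\mathfrak{BR}_L=\mathbb E\sum_{\ell\le L}\Delta_\ell(\pi^\ell)$.

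**Notations.** Actions are identified with $\mathbb Z_A$, logarithms are natural, and $\mathrm{TV}$ is total variation distance. The letters $c$ and $C$ denote a sufficiently small and a sufficiently large universal constant.

## 3 Learning the optimal policy

### 3.1 Policy IDS

In episode $\ell$, `policy-IDS` plays

$$\pi^\ell\in\operatorname*{argmin}_\pi\ \frac{\Delta_\ell(\pi)^2}{I_\ell(\pi)},$$

where $0/0=0$. Its *learning time* $N(\varepsilon)$ is the least $L_0$ such that $\mathfrak{BR}_L\le\varepsilon L$ for all $L\ge L_0$, all rewards, all product priors and all choices of minimizer. Put

$$\Lambda=(H\log A)^{2/3}(\log S)^{1/3}+\sqrt{H\log A\,\log(1/\varepsilon)}.$$

**Theorem 3.1 (Learning time of policy IDS).**

(a) For every $\varepsilon\in(0,1]$, we have $\log N(\varepsilon)\le C(\Lambda+\log(SAH/\varepsilon))$.

(b) We have $\log N(\varepsilon)\ge c\Lambda$ whenever

$$\varepsilon\le c\qquad\text{and}\qquad (AH)^C\le S\le\varepsilon A^{cH}.\tag{1}$$

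Under (1), $\log(SAH/\varepsilon)=O(\Lambda)$, so $\log N(\varepsilon)=\Theta(\Lambda)$. This section gives part (a), and Section 4 gives part (b).

### 3.2 Regret forces information

**Lemma 3.2.** Fix a product prior and an integer $J\ge1$. If $\min_\pi\Delta(\pi)\ge\varepsilon>0$, then

$$\max_\pi I(\pi)\ \ge\ \iota_J(\varepsilon):=A^{-2\lceil H/J\rceil}\Big(\frac{\varepsilon}{2HS^{J+1}}\Big)^{J+2}.$$

The full proof is in Appendix A.1.

*Proof sketch.* Suppose every policy gains very little information.

- *Step one.* By independence, reaching a state reveals nothing about later layers. Uniform exploration from a sufficiently reachable state then shows that, over one block, $\pi^*$ behaves as it would in the mean MDP.
- *Step two.* The regret remaining after the block is nonnegative at every state. Its contribution can therefore grow by at most a factor $S$.
- *Step three.* States that are much harder to reach than the current state are rarely visited by $\pi^*$. Discarding them closes the recursion. ∎

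The informative policy in Lemma 3.2 may have large regret. To obtain a regret bound, we also use the fact that IDS never incurs more than twice the smallest available one-episode regret.

**Theorem 3.3.** For every product prior, $J\ge1$ and $\varepsilon>0$, `policy-IDS` satisfies

$$\mathfrak{BR}_L\le\frac{\varepsilon L}{2}+\frac{2SH^3\log A}{\varepsilon\,\iota_J(\varepsilon/4)}.$$

Appendix A.2 proves this and chooses $J$ to obtain Theorem 3.1(a).

## 4 Hiding the optimal policy

### 4.1 Networks and screens

A *network* is a finite layered graph of decision nodes and terminals. Its first-layer nodes are called *entries*. At a decision node, each action gives a distribution on the next layer. These kernels are random, finitely supported and independent over layers. The *depth* $T$ is the number of transition layers, and the *width* is the largest number of nodes in a layer.

A *mode* is a finitely supported random choice, independent of the kernels, of a payoff at each terminal and a priority order on the actions at each decision node. Payoffs and priorities may be arbitrarily dependent, because they will all be stored in one layer of the MDP. Let $V(x)$ be the optimal expected payoff from node $x$ in the realized network, and let $\sigma(x)$ be its optimal action of highest priority.

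For $d\in\mathbb Z_A^T$, the *$d$-run* plays $\sigma(x)+d_h$ at a node $x$ in layer $h$. Its *path* is the sequence of visited nodes. When payoffs lie in $[-1,1]$, its *record* is the path together with a bit of mean $(1+y)/2$, where $y$ is the payoff reached. Let $Q_d$ be the law of the record, averaged over kernels and mode. The symbol $\mathbb E_d$ averages over uniform $d$.

If the record hardly depends on the deviations $d$, then it says little about the optimal policy.

**Lemma 4.2.** Consider a network with one entry $e$, depth $T\ge2$ and $W$ nodes, and a mode with payoffs in $[-1,1]$. Suppose $\mathbb E_d\mathrm{TV}(Q_d,R)\le\delta$ for a law $R$ whose bit has mean $r$. For every $\tau>0$ and every horizon at least $T+2$, there is a finitely supported product prior with at most $(A+1)W+2$ states and total reward in $[0,1]$ such that, for all $\pi$,

$$\Big|V_1^*(s_1)-\frac{1+V(e)}2\Big|\le\tau,\qquad \mathbb EV_1^\pi(s_1)\le r+\delta+\tau,\qquad I(\pi)\le4(\delta+\tau)T\log A.$$

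The proof is in Appendix B.1. We construct the network recursively, using objects whose values can be changed almost invisibly. Fix $n=A^t$ with $t\ge1$, and identify $[n]$ with $\mathcal X=\mathbb Z_A^t$.

**Definition 4.3 (Screen).** A *$(\gamma,B,\delta)$-screen*, with $\gamma>0$ and $B\le1$, is a network with entry set $[n]$ and a mode for each $U\subseteq[n]$. Each mode also draws a number $Y$. We require:

1. $V(e)=Y-\gamma\mathbf 1\{e\in U\}$ surely, and $\mathbb EY$ does not depend on $U$.
2. $Y$ and all payoffs lie in $[-B,B]$.
3. For each entry $e$ there is a law $R_e$ such that the record laws from $e$ satisfy $\mathbb E_d\mathrm{TV}(Q^U_{e,d},R_e)\le\delta$ for all $U$.

For example, $n$ terminals with payoffs $-\gamma\mathbf 1\{e\in U\}$ form a $(\gamma,\gamma,1)$-screen with $Y=0$. We call it the trivial screen.

### 4.2 Filters and amplifiers

Let $k=Kt\ge2$, where $K$ is an integer with $4K\le n$. Each of the next two operations attaches new layers of width at most $2n^3$ in front of a $(\gamma,B,\delta)$-screen. Each applies provided the new payoff bound is at most one.

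**Lemma 4.4 (Filter).** Let $p=A^{-m}\le1/32$ for an integer $m$. Adding $m+k+2$ layers gives a

$$\big(\gamma/64,\ B+\gamma/p,\ p\delta+A^{-k}\big)\text{-screen}.$$

**Lemma 4.5 (Amplifier).** For any $0<\gamma'\le n\gamma/(16k)$, adding $t+2k$ layers gives a

$$\big(\gamma',\ B+8\gamma',\ \delta+A^{-k}\big)\text{-screen}.$$

The proofs are in Appendices B.2 and B.3. The filter is the main step. Simply entering the old screen with probability $p$ would multiply both $\gamma$ and $\delta$ by $p$. The filter obtains this reduction in $\delta$ while losing only a constant in $\gamma$. It creates a large value on an event of probability $p$, and uses the old screen to cancel the correlation that this event would leave in the record.

Applying $J$ filters and then $4J$ amplifiers gives the hard prior (Appendix B.4).

**Theorem 4.6.** Assume (1). There is a number $0<\iota\le\min\{\varepsilon^3,e^{-2c\Lambda}\}$ with the following property. For every $\varepsilon'\in(0,\varepsilon]$, some finitely supported product prior with horizon $H-1$, at most $S-1$ states and total reward in $[0,1]$ satisfies

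$$|V_1^*(s_1)-\tfrac12|<\tfrac{\varepsilon'}2\ \text{ surely},\qquad \max_\pi\mathbb EV_1^\pi(s_1)\le\tfrac12-7\varepsilon,\qquad\max_\pi I(\pi)\le\iota.$$

### 4.3 Regret lower bounds

Theorem 4.6 concerns one episode, and repeated visits could still reveal the environment. To prevent those visits, we offer IDS a suboptimal alternative that is slightly more informative.

**Theorem 4.7.** Assume (1). There is a product prior, with total reward in $[0,1]$, on which every implementation of `policy-IDS` has $\mathfrak{BR}_L>\varepsilon L$ for all $1\le L\le e^{c\Lambda}$.

This proves Theorem 3.1(b). In particular, `policy-IDS` has no bound of the form $\mathrm{poly}(S,A,H)L^{1-\kappa}$ for any fixed $\kappa>0$.

For `surrogate-IDS`, Hao and Lattimore (2022) require a partition of the environments with the following property: the optimal policy of any environment loses at most $\varepsilon'$ in value when moved to another environment in the same cell. The surrogate lies in the true cell and is conditionally independent of the environment given that cell. The algorithm minimizes $(\Delta_\ell(\pi)-\varepsilon')^2$ divided by the information about the surrogate.

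**Corollary 4.8.** Assume (1) and let $\varepsilon'\in(0,\varepsilon]$. There is such a partition with at most $A^{SH}(H/\varepsilon'+2)$ cells, and a product prior, for which `surrogate-IDS` has $\mathfrak{BR}_L>\varepsilon L$ for all $1\le L\le e^{c\Lambda}$.

This partition differs from the particular one that Hao and Lattimore propose. The corollary shows that any polynomial bound must use more than the distortion condition and the number of cells.

**Corollary 4.9.** There is a universal $c'>0$ such that, if $(AH)^C\le S\le A^{c'H}$, some product prior has $\min_\pi\Delta(\pi)^2/I(\pi)\ge A^{c'H}$.

Thus the subexponential learning time cannot be obtained from a worst-case bound on the information ratio. The last three results are proved in Appendix B.5.

## 5 Conclusion

We determined the learning time of IDS with the optimal policy as its target, under layer-independent priors, up to constants in the exponent. Our lower bound uses polynomially many states and dependence between the rows of a layer. It remains open whether the learning time is polynomial in $H$ when $S$ and $A$ are fixed, or when all rows are independent.

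## References

- D. J. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- B. Hao and T. Lattimore. Regret bounds for information-directed reinforcement learning. *NeurIPS*, 2022. arXiv:2206.04640.
- D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári and G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. *COLT*, 2023.
- J. Kirschner, T. Lattimore, C. Vernade and C. Szepesvári. Asymptotically optimal information-directed sampling. *COLT*, 2021.
- Q. Liu, Y. Wang and C. Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. *ICML*, 2022.
- X. Lu, B. Van Roy, V. Dwaracherla, M. Ibrahimi, I. Osband and Z. Wen. Reinforcement learning, bit by bit. arXiv:2103.04047, 2021.
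- A. Moradipari, M. Pedramfar, M. Shokrian Zini and V. Aggarwal. Improved Bayesian regret bounds for Thompson sampling in reinforcement learning. *NeurIPS*, 2023.
- D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *NeurIPS*, 2014.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

## A Proofs of learning the optimal policy

### A.1 Proof of Lemma 3.2

Write $I^*=\max_\pi I(\pi)$ and $k=\lceil H/J\rceil$. Let $\bar\pi$ be optimal at every layer and state of the mean MDP, and put $g_h=V_h^*-V_h^{\bar\pi}\in[0,H]$. Let $\mu_h(s)$ be the largest probability of reaching $s$ at layer $h$ in the mean MDP.

**One block.** Fix $h<h'\le\min\{h+k,H+1\}$ and a state $s$ with $\mu_h(s)>0$. Let $\phi$ be the restriction of $\pi^*$ to layers $h,\dots,h'-1$. It is a function of $P_h,\dots,P_H$.

Consider the policy that attains $\mu_h(s)$, acts uniformly in the block, and then follows $\bar\pi$. Let $\omega$ be its trajectory from layer $h$ onward. The event $\{s_h=s\}$ has probability $\mu_h(s)$ and is independent of $P_h,\dots,P_H$. Data processing gives

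$$\mu_h(s)\,\mathbb I(\phi;\omega\mid s_h=s)\le I^*.$$

Condition on this event. By Pinsker's inequality, the joint law of $(\phi,\omega)$ is within total variation $\sqrt{I^*/\mu_h(s)}$ of the product of its marginals. The marginal of $\omega$ is its law in the mean MDP.

Multiply both laws by $A^{h'-h}$ times the indicator that the actions in the block agree with $\phi$. This gives the laws of $(\phi,\omega)$ when the policy "$\phi$, then $\bar\pi$" is run from $(h,s)$ in the true MDP and in the mean MDP, respectively. Their total variation distance is at most

$$\tau=A^k\sqrt{I^*/\mu_h(s)}.$$

Since $\bar\pi$ is optimal in the mean MDP, the expected true value of this concatenated policy is at most $\mathbb EV_h^{\bar\pi}(s)+H\tau$. Therefore

$$\mathbb Eg_h(s)\le H\tau+\sum_{s'}\mathbb E\big[P^{\phi}(s'\mid s)\,g_{h'}(s')\big],\tag{2}$$

where $P^\phi$ is the true transition probability across the block. The sum is zero if $h'=H+1$.

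**The recursion.** Let $\eta=\varepsilon/(2HS^{J+1})$ and $h_j=\min\{1+jk,H+1\}$. Define

$$G_j=\{s:\mu_{h_j}(s)\ge\eta^j\},\qquad D_j=\max_{s\in G_j}\mathbb Eg_{h_j}(s),$$

where an empty maximum is zero. Then $D_0\ge\varepsilon$, and $D_j=0$ once $h_j=H+1$.

Apply (2) to $s\in G_j$ with $h=h_j$ and $h'=h_{j+1}$. Since $g_{h'}\ge0$, states in $G_{j+1}$ contribute at most $SD_{j+1}$. For $s'\notin G_{j+1}$ and each fixed $\phi$, the probability of moving from $s$ to $s'$ in the mean MDP is at most $\mu_{h'}(s')/\mu_h(s)\le\eta$. These states together contribute at most $H(S\eta+\tau)$. Hence

$$D_j\le SD_{j+1}+HS\eta+2HA^k\sqrt{I^*\eta^{-J}}.$$

Using $\sum_{j<J}S^j\le S^J$, we obtain $\varepsilon\le\varepsilon/2+2HS^JA^k\sqrt{I^*\eta^{-J}}$. Since $\varepsilon/(4HS^J)\ge\eta$, it follows that $I^*\ge A^{-2k}\eta^{J+2}$. ∎

### A.2 Proofs of Theorems 3.3 and 3.1(a)

In this proof, let $\Delta$ and $I$ be the regret and information of $\pi^\ell$, and let $\Delta_{\min}=\min_\pi\Delta_\ell(\pi)$. We first recall the argument that $\Delta\le2\Delta_{\min}$ (see Kirschner et al., 2021).

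If $\Delta_{\min}=0$, the minimum ratio is zero, so $\Delta=0$. Otherwise Lemma 3.2 shows that the minimum ratio is finite, so $I>0$. Mixing in a minimum-regret policy with weight $x$ gives ratio at most

$$\frac{((1-x)\Delta+x\Delta_{\min})^2}{(1-x)I}.$$

Its derivative at zero must be nonnegative, which gives $\Delta\le2\Delta_{\min}$.

If $\Delta>\varepsilon/2$, Lemma 3.2 applied to the posterior now gives $\Delta^2/I\le H^2/\iota_J(\varepsilon/4)$. In every case,

$$\Delta\le\frac\varepsilon2+\frac{2H^2I}{\varepsilon\,\iota_J(\varepsilon/4)}.$$

By the chain rule, the total expected information is at most the entropy of $\pi^*$, which is at most $SH\log A$. Summing proves Theorem 3.3.

Consequently $N(\varepsilon)\le\lceil4SH^3\log A/(\varepsilon^2\iota_J(\varepsilon/4))\rceil$. Put

$$\mathsf a=H\log A,\quad\mathsf s=\log S,\quad\mathsf u=\log(1/\varepsilon),\quad J_*=\min\{(\mathsf a/\mathsf s)^{1/3},(\mathsf a/\mathsf u)^{1/2}\}.\tag{3}$$

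Then $\Lambda/2\le\mathsf a/J_*=\max\{J_*^2\mathsf s,J_*\mathsf u\}\le\Lambda$, and

$$\log N(\varepsilon)=O(\mathsf a/J+J^2\mathsf s+J\mathsf u+J\log H+\log A).$$

Take $J=\max\{1,\lfloor J_*\rfloor\}$. Since $\log H=O(\mathsf a^{1/3})$, we have $J_*\log H=O(\Lambda)$. This proves Theorem 3.1(a). ∎

## B Proofs of hiding the optimal policy

### B.1 Proof of Lemma 4.2

**Removing ties.** At a decision node $x$ in layer $h$, let action $a$ move with probability $\eta^h$ to a new terminal $(x,a)$, and otherwise act as before. Give these terminals equally spaced payoffs in $[-1,1]$, ordered by the priorities at $x$.

Values in layer $h+1$ change by $O(\eta^{h+1})$, while previously tied actions in layer $h$ separate at order $\eta^h$. There are finitely many realizations. For small $\eta$, therefore, $\sigma(x)$ is always the unique optimal action, and values and record laws change by at most $\tau$. From now on, $Q_d$ refers to the perturbed network.

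**Building the MDP.** Terminals wait until the penultimate layer. There, a terminal with payoff $y$ moves to a winning state with probability $(1+y)/2$, and otherwise to a losing state. These two states are absorbing. The only reward is one, for being in the winning state in the last layer. Unused layer-state pairs have known self-loops. The mode thus affects only the penultimate kernel.

At every decision node $x$, draw an independent uniform $b(x)\in\mathbb Z_A$, and let MDP action $a$ act as network action $a-b(x)$. The resulting prior is a product. At decision nodes, $\pi^*(x)=\sigma(x)+b(x)$. These actions are independent and uniform, and independent of the network's kernels and mode. Elsewhere all actions coincide, so $\pi^*$ is constant.

**Computing the information.** Given $\pi^*$ and an action sequence, the likelihood of a state sequence $\omega$ is $Q_d(\omega)$, where $d_h=a_h-\pi_h^*(s_h)$. For each fixed sequence of states and actions, the relevant coordinates of $d$ are uniform. For each fixed $\omega$, a policy's action probabilities sum to one over action sequences. Hence every policy has state-sequence law $\bar Q=\mathbb E_dQ_d$, and

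$$I(\pi)=\mathbb E_dD_{\mathrm{KL}}(Q_d\Vert\bar Q).$$

We have $\mathrm{TV}(\bar Q,R)\le\delta+\tau$, which gives the bound on expected value. Also $\mathbb E_d\mathrm{TV}(Q_d,\bar Q)\le2(\delta+\tau)$ and $Q_d\le A^T\bar Q$. The information bound follows from

$$x\log x-x+1\le|x-1|\,T\log A\qquad(0\le x\le A^T).\qquad∎$$

### B.2 Proof of Lemma 4.4

We need two technical lemmas, both proved in Appendix C.

A *stage* is a network with $n$ entries and $n$ additional leaves in its last layer, called *ports*. For each $U\subseteq[n]$, its mode also draws a set $U^-\subseteq[n]$ and a number $Z$. Port $e$ is assigned payoff $-\gamma\mathbf 1\{e\in U^-\}$. We call the payoffs at the other terminals *offsets*.

**Lemma B.1.** Suppose a stage satisfies the following conditions.

- **(T1)** $V(e)=Z-\gamma'\mathbf 1\{e\in U\}$ at every entry, $\mathbb EZ$ does not depend on $U$, and $Z$ and all offsets lie in $[-b,b]$.
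- **(T2)** There is a set of *good* vectors $d$, of density at least $1-\delta_0$, with the following property. From each entry, the path law is the same for all $U$ and all good $d$. For these $U$ and $d$, the offset has conditional mean zero given any path that does not end at a port.
- **(T3)** Under this common law, a port is reached with probability at most $p$.

If $B+b\le1$, attaching its ports to the entries of a $(\gamma,B,\delta)$-screen gives a $(\gamma',B+b,\delta_0+p\delta)$-screen.

A *maze* has $K$ rounds of $t$ layers. Round one has a single room $x_1$, and later rounds have room set $\mathcal X$. In each round the agent spells a word $w\in\mathcal X$, with the nodes remembering its room and the prefix spelled so far.

The last kernel of round $i$ independently draws a uniform *special room* $x_i$ (fixed when $i=1$), a uniform two-element set $\Sigma_i\subseteq\mathcal X$, and a uniform permutation $f_i$ of $\mathcal X$. If the current room is $x_i$ and $f_i(w)\notin\Sigma_i$, the next room is $f_i(w)$. Otherwise the next room is uniform on $\Sigma_i$.

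The rooms after round $K$ are the *exits*. An independent uniform target exit $\theta=x_{K+1}$ has value $v^+$, and the others have value $v^-$. All priorities are independent and uniform. The maze is *aligned* if $x_{i+1}\notin\Sigma_i$ for every $i$. A run *hits* if it exits at $\theta$.

**Lemma B.2.** Alignment is independent of $\theta$ and has probability $\alpha=(1-2/n)^K$.

(a) Suppose $v^+>v^-$. The maze has value $v^+$ if aligned and $(v^++v^-)/2$ otherwise. The path of each $d$-run is uniform and independent of the pair of events (aligned, hit). The hitting probability $q(d)$ does not depend on $v^\pm$. If $d\ne0$, the run never hits in an aligned maze.

(b) If $v^+=v^-$, the path of each $d$-run is uniform and independent of $\theta$.

Here $\alpha\ge1/2$, because $4K\le n$. We now construct the filter.

**The stage.** At each entry, action $a$ leads to a separate branch labelled $a$. A branch begins with a corridor of $m$ nodes. In the corridor, action $0$ continues and every other action falls to a terminal. The corridor ends in a maze, and all mazes have independent kernels. From exit $x$, every action leads with probability $1/2$ to that exit's own terminal and with probability $1/2$ to port $x$. This stage has depth $m+k+2$ and width at most $2n^3$.

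Put

$$\kappa=\gamma/2,\qquad\beta=\frac{\kappa}{32p}\ge\kappa,\qquad\gamma'=p\beta=\gamma/64.$$

The mode independently draws a common uniform target $\theta$, a bit $\xi$ of mean $1/4$, and a variable $Z$ that equals $\beta$ with probability $p$ and zero otherwise. Set $U^-=[n]\setminus\{\theta\}$ if $\xi=1$, and $U^-=\emptyset$ otherwise.

We specify a branch by a pair $(c^+,c^-)$ and a word $\omega\in\mathbb Z_A^m$. Falls have offset zero. The terminal at exit $\theta$ has offset $2c^+$, and the other exit terminals have offset $2c^-$. The exit values are therefore

$$v^+=c^+,\qquad v^-=c^--\kappa\xi.$$

The word $\omega$ lists the top-priority actions along the corridor. Let $w^*$ be the word of actions that $\sigma$ selects there. Backward induction gives two cases.

- If the maze has positive value, then $w^*=0$ and the branch has the maze's value.
- If the maze has value zero, or has negative value and $\omega_m\ne0$, then $w^*=\omega$ and the branch has value zero.

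Let $F$ be the uniform law on words with $\omega_m\ne0$. Define

$$\bar\beta=\beta+\frac\kappa4\Big(1-\frac1n\Big),\qquad\lambda_0=\frac{2-\alpha}{\alpha}\bar\beta,\qquad\lambda_1=\Big(1-\frac{1-\alpha}{A-1}\Big)\frac{\bar\beta}\alpha.$$

Then $\bar\beta\le5\beta/4$, $\ \beta\le\lambda_0\le3\bar\beta$ and $\beta\le\lambda_1\le2\bar\beta$. We name two kinds of branch.

- A *plain* branch has $(c^+,c^-)=(\beta,\beta+\kappa\xi)$. Its value is $\beta$, and $w^*=0$.
- A *$\lambda_j$-branch* has $(c^+,c^-)=(\beta,-\lambda_j)$ and $\omega\sim F$. If aligned, it has value $\beta$ and $w^*=0$. Otherwise it has value zero and $w^*=\omega$.

Finally, put

$$g_0=\frac{1-\alpha}2\Big(\frac{\lambda_0}{A-1}+\lambda_1\Big),\qquad g_1=\frac12\Big(\frac{\beta+\lambda_0}{A-1}+\beta+\lambda_1\Big),\qquad\varrho=\frac{4p}{1-p}.$$

The preceding bounds give $0\le g_0\le g_1\le35\beta/8$ and $\varrho g_1\le19p\beta<\kappa$.

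**The modes.** At each entry, give top priority to a uniform branch $a^*$ and order the other branches uniformly. All words $\omega$ are drawn with fresh randomness. For $e\notin U$, use the following table. Its first two rows are equally likely, independently of all earlier choices. The laws $\nu_0,\nu_1$ are specified below.

| Case | Branch $a^*$ | Every other branch |
|---|---|---|
| $Z=\beta$, first row | $\lambda_0$-branch | plain |
| $Z=\beta$, second row | plain | $\lambda_1$-branch |
| $Z=0,\ \xi=1$ | $(0,0)$, $\omega\sim F$ | $\varrho\,(g_0-g_1,\ g_0)$, $\omega\sim F$ |
| $Z=0,\ \xi=0$ | $(0,0)$, $\omega\sim\nu_0$ | $(0,0)$, $\omega\sim\nu_1$ |

For $e\in U$, start with $(0,0)$ on every branch. Use $\omega\sim F$ if $\xi=1$, and $\omega\sim\nu_2$ otherwise, with $\nu_2$ also specified below. Then add $Z-\gamma'$ to every fall offset and $2(Z-\gamma')$ to every exit offset. This raises all values in these branches by $Z-\gamma'$ and leaves $\sigma$ unchanged.

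**Values.** Let $e\notin U$. If $Z=\beta$, a plain branch is present and no branch has larger value, so $V(e)=\beta$. In the third row, every maze has $v^-<v^+\le0$, because $g_0\le g_1$ and $\varrho g_1<\kappa$. All branches therefore have value zero. The same conclusion holds in the fourth row. Thus $V(e)=Z$.

For $e\in U$, we have $V(e)=Z-\gamma'$. The offsets and $Z$ are bounded in absolute value by $8\beta\le\gamma/p$. This proves (T1).

**Path laws.** Call $d$ good if its $k$ maze coordinates are not all zero. The good vectors have density $1-A^{-k}$. Fix one, and let $q$ be its hitting probability from Lemma B.2(a). Put $j=0$ if the first coordinate of $d$ is zero, and $j=1$ otherwise.

Consider three objects: the label of the visited branch, its word $w^*$, and the path of the $d$-run through its maze. We generate the third even if the actual run falls in the corridor. The actual path is a function of these objects, $d$ and the final fair coin.

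Let $e\notin U$. By cyclic symmetry, the label is uniform and independent of everything we compute about the visited branch. In the first row, $\sigma(e)=a^*$ if that branch is aligned, and otherwise $\sigma(e)$ is uniform among the other branches. In the other rows, $\sigma(e)=a^*$. The visited branch in the first two rows is therefore distributed as follows.

| | First row | Second row |
|---|---|---|
| $j=0$ | aligned $\lambda_0$-branch with probability $\alpha$; otherwise plain | plain |
| $j=1$ | misaligned $\lambda_0$-branch with probability $\frac{1-\alpha}{A-1}$; otherwise plain | $\lambda_1$-branch |

The first three rows contribute mass at most $p$ at $w^*=0$, plus a multiple of $F$ of mass at most $p+1/4\le1/2$. These masses depend on $d$ only through $j$. The uniform law on $\mathbb Z_A^m$ has mass $p$ at zero and dominates $F/2$. We can therefore choose $\nu_j$ so that $w^*$ is exactly uniform.

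Similarly, $\nu_2=\frac43(\mathrm{Unif}-F/4)$ makes $w^*$ uniform for $e\in U$.

In each case listed, Lemma B.2 shows that the maze path is uniform and independent of $w^*$. Thus the three objects are independent and uniform. The actions played in the corridor are a translate of $w^*$, so the path law does not depend on $U$ or $d$. The corridor is crossed with probability $p$, which proves (T3).

**Offsets.** For $e\in U$, the path is independent of $Z$ and $\mathbb EZ=\gamma'$, so the conditional mean offset is zero.

For $e\notin U$, falls have offset zero. Let $c_{\mathrm{out}}\in\{c^+,c^-\}$ be half the offset at the maze path's exit. By Lemma B.2, conditionally on the maze path:

- A plain branch has $\mathbb Ec_{\mathrm{out}}=\bar\beta$. This remains true given the alignment of another branch, which is independent of $\theta$, $\xi$ and the visited maze.
- An aligned $\lambda$-branch has $c_{\mathrm{out}}=-\lambda$.
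- A $\lambda$-branch has $\mathbb E[c_{\mathrm{out}}\mathbf 1\{\text{misaligned}\}]=-(1-\alpha)\lambda+(\beta+\lambda)q$.

Hence, given the label and the maze path,

$$\mathbb E[c_{\mathrm{out}}\mathbf 1\{w^*=w\}]=O_j\mathbf 1\{w=0\}+M_jF(w).$$

The two tables give

$$O_0=\frac p2\big[-\alpha\lambda_0+(2-\alpha)\bar\beta\big]=0,\qquad O_1=\frac p2\Big[\Big(1-\frac{1-\alpha}{A-1}\Big)\bar\beta-\alpha\lambda_1\Big]=0,$$

$$M_0=0,\qquad M_1=p(-g_0+g_1q)+\frac{1-p}4\,\varrho\,(g_0-g_1q)=0.$$

The last term uses $v^+>v^-$ in the third row, which is where the old screen's hidden gap is needed. This proves (T2), and Lemma B.1 completes the proof. ∎

### B.3 Proof of Lemma 4.5

**The stage.** Identify $A$ of the ports with $\mathbb Z_A$. Each entry has its own copy of the following network. The agent first spells a room in $\mathcal X$, using $t$ layers that remember the prefix. It then plays $k$ rounds. In room $x$ it chooses $a$, moves to a node $(x,a)$, and chooses $a'$.

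The second kernel of round $i$ contains an independent uniform key $w_i\in\mathbb Z_A$ and shift $u_i\in\mathcal X$.

- If $a=w_i$, the agent leaves for port $a'$ with probability $1/k$, and otherwise moves to room $x+u_i$.
- If $a\ne w_i$, it leaves for a uniform port in $\mathbb Z_A$ with probability $1/k$, and otherwise moves to a uniform room.

Leaving uses a chain of waiting nodes. The rooms after round $k$ are terminals. The depth is $t+2k$ and the width is at most $2n^3$.

Draw independent uniform $\theta\in\mathbb Z_A$ and $x^*\in\mathcal X$, and independent uniform priorities. Set $U^-=[n]\setminus\{\theta\}$ and $Z=\gamma'$. Terminal $x$ has offset $M(\mathbf 1\{x=x^*\}-1/n)$. Here $M=0$ for entries in $U$, and for other entries

$$M=\frac{\gamma'}{(1-1/k)^k(1-1/n)}\le8\gamma'\le\frac{n\gamma}{2k}.$$

**Values.** We claim that room $x$ in round $i$ has value

$$(1-1/k)^{k-i+1}M\big(\mathbf 1\{x+u_i+\dots+u_k=x^*\}-1/n\big).\tag{4}$$

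Suppose this holds for the next round. Playing $w_i$ and then $\theta$ gives (4), which is strictly greater than $-\gamma/(2k)$. Any other second action is worse. The next round's values average to zero, so a wrong key gives $-\frac\gamma k\frac{A-1}A\le-\frac\gamma{2k}$. This proves the claim, and shows that $w_i$ followed by $\theta$ is uniquely optimal. Maximizing over the first room proves (T1) with $b=8\gamma'$.

**Path laws.** Call $d$ good if it is nonzero at the first layer of some round $i_0$. The good vectors have density $1-A^{-k}$. The first room of the run is a function of $d$, the priorities and $x^\circ=x^*-\sum_i u_i$. It is uniform by translation symmetry.

The run uses a wrong key in round $i_0$, so $u_{i_0}$ affects it only through $x^\circ$. This shift makes $x^\circ$ independent of $x^*$ and all the remaining randomness. Each later room is freshly uniform, through either a new shift or a random transition. Each recorded action is uniform because its key is. Leaving occurs with probability $1/k$ per round, to a uniform port because $\theta$ is uniform.

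Thus the path is independent of $x^*$, and its law does not depend on $U$ or on the good vector $d$. The offset has conditional mean zero. Apply Lemma B.1 with $p=1$. ∎

### B.4 Proof of Theorem 4.6

**Parameters.** Use the notation (3) and put $J=\lfloor J_*/10\rfloor$. By (1), $J\ge3$ when $c$ is small. Let $n=A^t$ be the largest power of $A$ not exceeding $S^{1/5}$. For large $C$,

$$t\ge1,\qquad n\ge(64H)^2,\qquad\log n\ge\mathsf s/10.$$

Set $m=tJ+\lfloor\mathsf u/\log A\rfloor$, $\ p=A^{-m}$, $\ K=\lceil mJ/t\rceil$ and $k=Kt$. Then

$$\varepsilon n^{-J}\le p\le\varepsilon n^{1-J},\qquad mJ\le k\le2mJ,\qquad mJ^2\le\frac{J^3\mathsf s+J^2\mathsf u}{\log A}\le0.011H.$$

In particular, $p\le1/32$, $\ 4K\le n$ and $\sqrt n\le n/(16k)$.

**The screen.** Start from the trivial screen with gap $\gamma_0=32\varepsilon\,64^Jn^{-2J}$. Apply $J$ filters, followed by $4J$ amplifiers that each multiply the gap by $\sqrt n$. The final gap is $\gamma=32\varepsilon$. Summing the geometric series, the payoff bound never exceeds

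$$\gamma_0+2\gamma_0/p+16\gamma\le96(64/n)^J+512\varepsilon\le1.$$

The final error is at most $p^J+5JA^{-k}\le\delta:=6Jp^J$. Each stage has depth at most $5mJ$, so the total depth is at most $25mJ^2\le0.275H$.

**The prior.** Fix an entry $e$ and write $\bar Y=\mathbb EY$. In mode $U=[n]$, every run from $e$ has expected payoff at most $\bar Y-\gamma$. The bit under $R_e$ therefore has mean at most $(1+\bar Y-\gamma)/2+\delta$.

Now use mode $U=\emptyset$. Add a root at which every action leads with equal probability to $e$ or to a terminal with payoff $-Y$. The root has value zero surely. Its record laws are, on average over $d$, within $\delta$ of the equal mixture of $R_e$ and the new terminal's record law. The bit of this mixture has mean at most $\frac12-8\varepsilon+\delta$.

Apply Lemma 4.2 with horizon $H-1$ and $\tau<\min\{\delta,\varepsilon'/2\}$. The depth condition holds since $H\ge mJ^2/0.011$ is large. The number of states is at most $2(A+1)n^3H+2\le n^5-1\le S-1$. Since $48J\mathsf a\le48H^2n\le n^2$ and $J\ge3$,

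$$\max_\pi I(\pi)\le8\delta\mathsf a\le n^2p^J\le\iota:=\varepsilon^Jn^{-J^2/3}.$$

Every policy has expected value at most $\frac12-8\varepsilon+3\delta\le\frac12-7\varepsilon$. Finally, $\iota\le\varepsilon^3$ and

$$\log(1/\iota)\ge J\mathsf u+J^2\mathsf s/30=\Omega(\max\{J_*\mathsf u,J_*^2\mathsf s\})=\Omega(\Lambda).$$

The implied constant is absolute, so it is at least $2c$ when $c$ is small. ∎

### B.5 Proofs of Theorem 4.7 and its corollaries

**Theorem 4.7.** Prepend one layer to the MDP of Theorem 4.6. Action $0$ enters that MDP, which we call the *main part*. Every other action leads to a new *decoy* state.

Let $b$ be an independent uniform bit and put $\eta=2\sqrt\iota\le\varepsilon$. At the decoy, action $a$ leads to the winning state with probability

$$\tfrac12-4\varepsilon+\eta\mathbf 1\{a=b\},$$

and otherwise to the losing state. The prior is still a product. Entering the main part is always optimal, and every decoy policy has regret at least $2\varepsilon$. The random part of $\pi^*$ consists of $b$ and the optimal policy of the main part.

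Suppose the main part has not been entered before episode $\ell$, and that $q_\ell=\mathbb P_\ell(b=0)$ lies in $[1/4,3/4]$. The posterior of the main part is then its prior. Any policy entering it has expected value at most $\frac12-7\varepsilon$ and information at most $\iota$. Playing action $0$ at the decoy has strictly larger expected value. By Pinsker's inequality, its information is at least

$$2q_\ell(1-q_\ell)\eta^2\ge\tfrac32\iota.$$

Every policy is a mixture according to its first action. Moving its weight from the main part to this decoy policy strictly decreases regret and strictly increases information. Hence IDS puts no weight on the main part.

Stop the martingale $q_\ell$ when it leaves $[1/4,3/4]$. Winning probabilities at the decoy lie in $[1/4,1/2]$. By Bayes' rule, each increment has conditional variance at most

$$\frac{q_\ell^2(1-q_\ell)^2\eta^2}{3/16}\le\frac{\eta^2}3.$$

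For $L\le1/(64\iota)$, Chebyshev's inequality bounds the probability of stopping within $L$ episodes by $16L\eta^2/3\le1/3$. Therefore $\mathfrak{BR}_L\ge\frac23\cdot2\varepsilon L>\varepsilon L$. Finally, $1/(64\iota)\ge\iota^{-1/2}\ge e^{c\Lambda}$. ∎

**Corollary 4.8.** Partition the environments by $\pi^*$ and by the interval containing $V_1^*(s_1)$, using intervals of length $\varepsilon'$ with one centered at $1/2$. Two environments in a cell share their optimal policy, and their optimal values differ by at most $\varepsilon'$. The partition thus has the required distortion and size.

Under the prior above, $V_1^*(s_1)$ always lies in the central interval. The cell and $\pi^*$ therefore determine each other, and the information about the surrogate equals $I_\ell(\pi)$. Until the stopping time, all regrets exceed $\varepsilon'$, so $(\Delta_\ell-\varepsilon')^2$ increases with $\Delta_\ell$. The preceding argument applies unchanged. ∎

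**Corollary 4.9.** Take $c'=c^2/9$ and $\varepsilon=A^{-c'H}$. Then (1) holds, provided $C$ is large. Pad the prior of Theorem 4.6 to $H$ layers and $S$ states. Every policy has ratio at least

$$\varepsilon^2e^{c\Lambda}\ge\exp\big((c\sqrt{c'}-2c')H\log A\big)=A^{c'H}.\qquad∎$$

**Remark B.3 (Correlated priors).** Take a maze with $t=2$, $k=\Theta(H)$, $v^+=0$ and $v^-=-1$, and condition on alignment. By Lemma B.2, its value is zero, and every run with $d\ne0$ has a uniform path and payoff $-1$. The proof of Lemma 4.2 uses independence in the network only to conclude that the prior is a product. It therefore gives a correlated prior with constant regret and information $O(kA^{-k}\log A)$. The same decoy then forces $A^{\Omega(H)}$ episodes at constant accuracy, with polynomially many states.

## C Proofs of technical lemmas

### C.1 Proof of Lemma B.1

Given $U$, draw the stage's mode. Then draw the old screen's mode $U^-$ with fresh randomness, and add its variable $Y$ to every offset. Each port now has its assigned payoff plus $Y$ as its value. All values in the stage therefore rise by $Y$, and its selected actions and paths are unchanged. The first two screen conditions hold with $Y'=Y+Z$.

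Given all the stage's randomness, $Y$ has conditional mean $\bar Y$, the common mean of the old modes. Define a reference record by drawing a path from the common law in (T2). If it ends at port $e'$, continue according to $R_{e'}$. Otherwise append a bit of mean $(1+\bar Y)/2$.

Fix good deviations in the stage. By (T2), the actual and reference laws agree on records that avoid the ports. Given $U^-$ and a path to port $e'$, the remaining record has law $Q^{U^-}_{e',d'}$, where $d'$ lists the remaining deviations. Its distance from $R_{e'}$, averaged over $d'$, is at most $\delta$. By convexity and (T3), these paths contribute at most $p\delta$. Bad deviations contribute at most $\delta_0$. ∎

### C.2 Proof of Lemma B.2

Given the special rooms and $\theta$, each $\Sigma_i$ independently avoids $x_{i+1}$ with probability $1-2/n$. This proves the claim about alignment.

**Values.** Let $v^+>v^-$. Suppose that after round $i$ the room $x_{i+1}$ has value $v^+$ and all other rooms have value $v^-$.

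If $x_{i+1}\notin\Sigma_i$, the same description holds before round $i$, with $x_i$ as the high room. The unique optimal word at $x_i$ is $f_i^{-1}(x_{i+1})$. If $x_{i+1}\in\Sigma_i$, every room in round $i$ has value $(v^++v^-)/2$, and so does every earlier room. This gives the stated value. Positive affine changes of the exit values preserve $\sigma$, so $q(d)$ does not depend on $v^\pm$.

**Hitting.** In an aligned maze, the first nonzero deviation changes the unique optimal word of some round $i$. The next room is then different from $x_{i+1}$. Every later round $i'$ starts in a nonspecial room and ends in $\Sigma_{i'}$, which avoids $x_{i'+1}$. The run does not hit.

**Symmetry.** We may permute the rooms of any round, permute the exits, or translate all words of one round by a fixed element of $\mathcal X$. Transform the kernels, target and priorities accordingly. These operations preserve their joint law, preserve alignment and hitting, and commute with adding $d$ to the actions. They act transitively on paths. The path is therefore uniform, even conditionally on alignment and hitting.

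The same symmetry gives a uniform path when $v^+=v^-$. In that case $\sigma$ depends only on the priorities, so the path is also independent of $\theta$. ∎
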